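\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Decentralized Online Newton Step}
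\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online convex optimization, $N$ agents are judged by the sum of
their losses, although each one sees only its own gradients and the messages of
its neighbors. For exp-concave losses in dimension $d$, Qiu, Zhang, and Wan
recently showed that their Decentralized Online Newton Step has regret
$\order(Nd(1-\sigma_2)^{-1/2}\log^2T)$ over $T$ rounds, where $1-\sigma_2$ is the
spectral gap. We give a shorter, self-contained proof for the same algorithm. One
block of accelerated gossip acts as a symmetric stochastic matrix, so a single
weighted sum reduces the network regret to the surrogate regrets of the individual
agents. Each of these is then bounded by completing a square and telescoping. The
proof needs no consensus estimate for the gradients, no auxiliary sequence of
decisions, and no stability lemma. It gives explicit constants for every value of
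the regularization parameter.
\end{abstract}

\section{Introduction}

Decentralized online convex optimization (D-OCO)
\citep{yan2013,hosseini2013} models online learning with data spread over a
network. In every round, each agent commits to a decision, receives the gradient
of its own loss, and talks once to its neighbors. Its regret, however, is measured
on the losses of all $N$ agents.

For convex and strongly convex losses, \citet{wan2024} obtained nearly optimal
regret by freezing the decisions over blocks of rounds and running accelerated
gossip inside each block. The exp-concave case was settled, up to logarithmic
factors, by \citet{qiu2026}. Their main theorem bounds the regret of Decentralized
Online Newton Step (D-ONS) by $\order(Nd(1-\sigma_2)^{-1/2}\log^2T)$, where $d$ is
the dimension, $T$ the horizon, and $1-\sigma_2$ the spectral gap.

Their proof, which is the only one we know of, compares the algorithm with two
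idealized processes. First, the local decisions and gradients are replaced by their
network averages and then replaced back, with an error estimate for each
replacement in a linear term and in a quadratic term. Second, each delayed Newton
iterate is compared with a leader that knows the current loss. This takes a
be-the-leader inequality, a stability bound on the distance between the two points,
and an estimate of the resulting cross terms. We therefore ask:

\begin{quote}
\centering
\emph{Can the regret of D-ONS be bounded directly from its own iterates?}
\end{quote}

\paragraph{Our contributions.}
We show that it can, and reprove Theorem~1 of \citet{qiu2026} without either
comparison. Their lower bound and their result on linear regression are separate
theorems, which we do not revisit.

\begin{itemize}[leftmargin=*,nosep]
\item We remove the network averages. The matrix $W$ that describes a whole block
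of gossip is symmetric and has nonnegative entries. Symmetry handles the linear
term \emph{exactly}, and nonnegativity lets Jensen's inequality handle the
quadratic term. The only error left is the disagreement between played decisions.
\item We remove the look-ahead leader. The surrogate loss of a delayed iterate is
at most the increase in the minimum of a quadratic, plus an increase in the
log-determinant of its Hessian. Both telescope.
\item Nothing is lost in the bound. It has explicit constants, holds for every
regularization parameter with no additive remainder, and allows shorter blocks.
The proof also shows that the projection step of D-ONS never moves its input.
\end{itemize}

\subsection{Related Works}

\paragraph{Decentralized online convex optimization.}
Accelerated gossip is due to \citet{liu2011}, and its convergence is usually quoted
from \citet[Proposition~1]{ye2023}. D-ONS adapts the blocking framework of
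\citet{wan2025}. We keep the two-step plan of \citet{qiu2026}, namely a reduction
by Jensen's inequality to one delayed problem per agent, followed by a bound for
that problem. What changes is how each step is proved. Blocking and acceleration
have recently been extended to compressed communication \citep{yang2026} and to
Hadamard manifolds \citep{hu2026}, for convex and strongly convex losses.

\paragraph{Online learning with curved losses.}
Online Newton Step, its quadratic surrogate, and the bound of a trace by a
log-determinant all come from \citet{hazan2007}. \citet{qiu2025} analyzed a delayed
version by splitting the regret into an undelayed part and a drift, and
\citet{qiu2026} follow that route. Such a split also underlies the reduction of
\citet{ryabchenko2026}. We instead telescope the minima of the regularized
objectives. This is the idea of the strong follow-the-regularized-leader lemma
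\citep{mcmahan2017,orabona2019}, and \citet{qiu2026} themselves telescope minima in
their analysis of linear regression. Our observation is that this idea absorbs the
delay of D-ONS with no further tool. Every fact borrowed from these works is
proved below.

\section{Preliminaries}\label{sec:pre}

The agents are the vertices of a connected undirected graph on
$[N]=\{1,\dots,N\}$. In round $t\in[T]$, agent $i$ picks a point of a convex set
$\calX\subset\R^d$, observes the gradient of an adversarial loss $f_{t,i}$ at that
point, and exchanges messages with its neighbors. We work under the assumptions of
\citet{qiu2026}.

\begin{assumption}\label{asm:lip}
Every $f_{t,i}$ is $G$-Lipschitz on $\calX$, so that
$\|\nabla f_{t,i}\|\le G$ there.\footnote{If $\calX$ has empty interior, gradients
are taken in the linear span of $\calX$. The decisions of the algorithm depend only
on this component.}
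\end{assumption}

\begin{assumption}\label{asm:dom}
The set $\calX$ is compact, has diameter at most $D$, and contains $\mathbf 0$.
\end{assumption}

\begin{assumption}\label{asm:exp}
For some $\alpha>0$, every function $\exp(-\alpha f_{t,i})$ is concave on $\calX$.
\end{assumption}

If agent $i$ plays $\mathbf w_{t,i}$ in round $t$, its regret against
$\bu\in\calX$ is
\[
\Reg_{T,i}(\bu)\triangleq\sum_{t=1}^T\sum_{k=1}^N
\bigl(f_{t,k}(\mathbf w_{t,i})-f_{t,k}(\bu)\bigr).
\]
Messages are combined with the weights of a fixed matrix.

\begin{definition}\label{def:P}
A communication matrix is a symmetric, positive semidefinite, doubly stochastic
matrix $P\in\R^{N\times N}$ whose off-diagonal entries vanish outside the edges of
the graph and whose second largest eigenvalue $\sigma_2$ is less than $1$.
\end{definition}

Accelerated gossip on inputs $\bv_1,\dots,\bv_N$ starts from
$\bv_i^{-1}=\bv_i^0=\bv_i$ and iterates
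\begin{equation}\label{eq:gossip}
\bv_i^{n+1}=(1+\theta)\sum_{j}P_{ij}\bv_j^n-\theta\bv_i^{n-1}.
\end{equation}
The recursion is linear, so after $L$ steps $\bv_i^L=\sum_jW_{ij}\bv_j$ for a
matrix $W$ that does not depend on the inputs. We take
\begin{equation}\label{eq:param}
\theta=\frac{1}{1+\sqrt{1-\sigma_2^2}}
\qquad\text{and any integer}\qquad
L\ge\frac{3\log(2NT)}{\sqrt{1-\sigma_2}}.
\end{equation}
This covers the choice of \citet{qiu2026}, which is the same $\theta$ with
$L=\lceil(2+\sqrt2)\log(\sqrt{14}\,T^2N^{5/2})/\sqrt{1-\sigma_2}\,\rceil$.
The next lemma is the familiar convergence estimate, read entry by entry.
Appendix~\ref{app:aux} gives a direct proof.

\begin{lemma}\label{lem:W}
Under \eqref{eq:param}, $W$ is symmetric, its rows sum to $1$, and
$|W_{jk}-\frac1N|\le\frac1{NT}$ for all $j,k$. In particular, $W_{jk}\ge0$.
\end{lemma}

\paragraph{Other notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\bv\|_A^2=\bv^\top A\bv$.
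Logarithms are natural. As in \citet{qiu2026}, the number of blocks $Z=T/L$ is
taken to be an integer, and block $z$ is $\calT_z=\{(z-1)L+1,\dots,zL\}$.

\section{Decentralized Online Exp-concave Optimization}\label{sec:main}

Section~\ref{sec:upper} recalls D-ONS and states its guarantee.
Section~\ref{sec:analysis} presents the two lemmas from which the guarantee follows.

\subsection{Upper Bound}\label{sec:upper}

Throughout block $z$, agent $i$ plays one point $\bx_i(z)$. The gradients of that
block are gossiped during the next one, and the result $\bg_i(z)$ defines the
surrogate loss
\begin{equation}\label{eq:q}
q_{z,i}(\bx)\triangleq\inner{\bg_i(z),\bx}
+\frac{\beta}{2L}\inner{\bg_i(z),\bx-\bx_i(z)}^2 .
\end{equation}
Each agent minimizes the regularized sum of the surrogates that it knows. These
minimizers are gossiped in turn to produce the played points, as shown in
Algorithm~\ref{alg:dons}.

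\begin{algorithm}[ht]
\caption{D-ONS \citep{qiu2026}, as run by agent $i$}\label{alg:dons}
\DontPrintSemicolon
\textbf{Input:} $P$, $\theta$, $L$, $\beta$, $\eta$\;
$\bx_i(1)\gets\mathbf 0$ and $\hx_i(1)\gets\mathbf 0$\;
\For{$z=1,\dots,Z$}{
  $\hx_i(z+1)\gets\argmin_{\bx\in\calX}\
     \frac\eta2\|\bx\|^2+\sum_{s=1}^{z-2}q_{s,i}(\bx)$\;
  \For{$t\in\calT_z$}{
    play $\bx_i(z)$ and receive $\nabla_{t,i}\triangleq\nabla f_{t,i}(\bx_i(z))$\;
    take one step of the gossip \eqref{eq:gossip} with inputs $(\hx_j(z+1))_j$\;
    if $z\ge2$, take one step of the gossip \eqref{eq:gossip} with inputs
      $(\sum_{\tau\in\calT_{z-1}}\nabla_{\tau,j})_j$\;
  }
  $\bx_i(z+1)\gets$ the output of the first gossip, projected onto $\calX$\;
  if $z\ge2$, $\bg_i(z-1)\gets$ the output of the second gossip\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:lip}--\ref{asm:exp} hold, and let $P$ be as in
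Definition~\ref{def:P}. Run Algorithm~\ref{alg:dons} with
$\beta=\frac12\min\{\frac1{4GD},\alpha\}$, any $\eta>0$, and $\theta,L$ as in
\eqref{eq:param}. Then, for all $i\in[N]$ and $\bu\in\calX$,
\[
\Reg_{T,i}(\bu)\le\frac{\eta N}{2}\|\bu\|^2
+\frac{7NdL}{\beta}\log\Bigl(1+\frac{\beta G^2T}{\eta d}\Bigr).
\]
\end{theorem}

This is Theorem~1 of \citet{qiu2026} with explicit constants. Their factor
$1+\beta GD$ lies between $1$ and $\frac98$, because $\beta GD\le\frac18$. With
their block length, $N\le T$, and $\alpha,G,D,\eta$ fixed, the bound is
$\order(Nd(1-\sigma_2)^{-1/2}\log^2T)$.

\subsection{Analysis of Algorithm~\ref{alg:dons}}\label{sec:analysis}

We state the two steps here and prove them in Appendix~\ref{app:main}. By
Lemma~\ref{lem:W}, every gossip output is a convex combination of the inputs. Hence
the projection onto $\calX$ does nothing, and, as $W$ is symmetric, every block
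satisfies
\begin{equation}\label{eq:W}
\bx_k(z)=\sum_{j}W_{jk}\,\hx_j(z),\qquad
\bg_j(z)=\sum_{t\in\calT_z}\sum_kW_{jk}\nabla_{t,k},\qquad
\|\bg_j(z)\|\le LG .
\end{equation}
For $z=1$, both sides of the first identity are $\mathbf 0$. The algorithm stops
before computing $\bg_j(Z)$, so we define that vector by the second identity.

The first step uses the fact that the same weights $W_{jk}$ occur in both
identities. Pairing raw gradients with gossiped decisions therefore gives the same
total as pairing gossiped gradients with raw decisions. We never need to know how
close $\bg_j(z)$ is to the average gradient.

\begin{lemma}\label{lem:reduce}
Let $R\triangleq\max_{j\in[N],\,z\in[Z]}\|\hx_j(z)\|$. In the setting of
Theorem~\ref{thm:main},
\[
\Reg_{T,i}(\bu)\le\sum_{j=1}^N\sum_{z=1}^Z
\bigl(q_{z,j}(\hx_j(z))-q_{z,j}(\bu)\bigr)+\frac94NGR .
\]
\end{lemma}

The inner sum is the ordinary regret of the points $\hx_j(z)$ on the surrogates.
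That $q_{z,j}$ is centered at a different point, $\bx_j(z)$, costs nothing, since
it only adds a square to the right-hand side.

The second step bounds this regret. The point $\hx_j(z)$ minimizes an objective
that lacks only three of the first $z$ surrogates. Completing a square shows that
its \emph{value} is nearly minimal once they are added. We never need to know how
far the minimizer moves.

\begin{lemma}\label{lem:delay}
Let $\Lambda\triangleq d\log\bigl(1+\frac{\beta G^2T}{\eta d}\bigr)$. In the
setting of Theorem~\ref{thm:main}, every $j\in[N]$ satisfies
\[
\sum_{z=1}^Z\bigl(q_{z,j}(\hx_j(z))-q_{z,j}(\bu)\bigr)
\le\frac\eta2\|\bu\|^2+\frac{6L\Lambda}{\beta}.
\]
\end{lemma}

Since $R\le D$, the two lemmas already give logarithmic regret. To absorb the term
$\frac94NGR$ for every $\eta$, we also use that a large $\eta$ forces $R$ to be
small.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

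This appendix covers two standard facts that \citet{qiu2026} quote from the
literature, the curvature of exp-concave functions and the convergence of
accelerated gossip. We prove them only to keep the paper self-contained.

\begin{lemma}[{\citealp[Lemma~3]{hazan2007}}]\label{lem:exp}
Under Assumptions~\ref{asm:lip}--\ref{asm:exp}, with $\beta$ as in
Theorem~\ref{thm:main}, each loss $f=f_{t,k}$ and all $\bx,\bu\in\calX$ satisfy
$f(\bx)-f(\bu)\le r-\frac\beta2r^2$, where $r=\inner{\nabla f(\bx),\bx-\bu}$.
\end{lemma}

\begin{proof}
Since $2\beta\le\alpha$, the function $e^{-2\beta f}$ is concave. It lies below its
tangent at $\bx$, which gives $2\beta(f(\bx)-f(\bu))\le\log(1+2\beta r)$. Now apply
$\log(1+w)\le w-w^2/4$, valid for $|w|\le\frac14$, to $w=2\beta r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
We have $W=p_L(P)$, where $p_{-1}=p_0=1$ and
$p_{n+1}(\lambda)=(1+\theta)\lambda p_n(\lambda)-\theta p_{n-1}(\lambda)$.
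So $W$ is symmetric, and its rows sum to $1$ because $p_L(1)=1$. The entries of
$W-\frac1N\mathbf 1\mathbf 1^\top$ are bounded by its spectral norm. It thus
suffices to show that $|p_L(\lambda)|\le\frac1{NT}$ for $\lambda\in[0,\sigma_2]$.

Fix such a $\lambda$, and put $b=(1+\theta)\lambda$ and
$Q_n=p_n^2-bp_np_{n-1}+\theta p_{n-1}^2$. The recursion gives
\[
Q_{n+1}=\theta(p_n^2-p_{n+1}p_{n-1})=\theta Q_n,\qquad
Q_0=(1+\theta)(1-\lambda)\le2(1-\lambda^2).
\]
With $\gamma=\sqrt{1-\sigma_2^2}$, we have
$\frac{b^2}{4\theta}=\lambda^2(1+\frac{\theta\gamma^2}{4})
\le\lambda^2+\frac{1-\lambda^2}{4}$. Completing the square in $p_{L+1}$ yields
\[
2(1-\lambda^2)\theta^{L+1}\ge Q_{L+1}\ge\Bigl(\theta-\frac{b^2}4\Bigr)p_L^2
\ge\frac34\theta(1-\lambda^2)p_L^2 .
\]
Finally, $\theta=\frac1{1+\gamma}\le2^{-\gamma}\le e^{-2\gamma/3}$ and
$\gamma\ge\sqrt{1-\sigma_2}$. Hence
$|p_L|\le2\theta^{L/2}\le2e^{-L\sqrt{1-\sigma_2}/3}\le\frac1{NT}$.
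\end{proof}

\section{Omitted Details from Section~\ref{sec:main}}\label{app:main}

We prove the reduction, then the bound for one agent, and then the theorem. Recall
that $\beta GD\le\frac18$.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Fix a block and drop the argument $z$. By \eqref{eq:W} and Lemma~\ref{lem:W}, any
two played points satisfy $\|\bx_j-\bx_k\|\le R\sum_m|W_{mj}-W_{mk}|\le2R/T$.
Therefore, for all $t\in\calT_z$ and $j,k\in[N]$,
\begin{equation}\label{eq:one}
f_{t,k}(\bx_i)-f_{t,k}(\bu)\le\inner{\nabla_{t,k},\bx_k-\bu}
-\frac\beta2\inner{\nabla_{t,k},\bx_j-\bu}^2+\frac{9GR}{4T}.
\end{equation}
Indeed, with $\bx_k$ in place of $\bx_i$ and $\bx_j$, and without the last term,
this is Lemma~\ref{lem:exp}. The last term pays for the two replacements, since on
$\calX$ the function $f_{t,k}$ is $G$-Lipschitz and
$\frac\beta2\inner{\nabla_{t,k},\cdot-\bu}^2$ has Lipschitz constant at most
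$\beta G^2D\le G/8$.

Multiply \eqref{eq:one} by $W_{jk}\ge0$ and sum over $t\in\calT_z$ and $j,k\in[N]$.
Since $\sum_jW_{jk}=1$, the left side becomes the regret of agent $i$ in the block.
By \eqref{eq:W}, the linear terms add up to
\[
\sum_{t,k}\inner{\nabla_{t,k},\bx_k-\bu}
=\sum_{t,j,k}W_{jk}\inner{\nabla_{t,k},\hx_j-\bu}
=\sum_j\inner{\bg_j,\hx_j-\bu}.
\]
For each $j$, the weights $W_{jk}/L$ sum to $1$ over the pairs $(t,k)$, so Jensen's
inequality gives
\[
\sum_{t,k}W_{jk}\inner{\nabla_{t,k},\bx_j-\bu}^2\ge\frac1L\inner{\bg_j,\bx_j-\bu}^2 .
\]
Thus the regret in the block is at most
\[
\sum_j\Bigl(\inner{\bg_j,\hx_j}-q_{z,j}(\bu)\Bigr)+\frac{9NLGR}{4T}.
\]
It remains to use $\inner{\bg_j,\hx_j}\le q_{z,j}(\hx_j)$ and to sum over the $T/L$
blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Drop the index $j$, and set $q_s=0$ and $\bg(s)=\mathbf 0$ for $s\le0$. Define the
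cumulative objective, its minimum, and its Hessian by
\[
F_z(\bx)=\frac\eta2\|\bx\|^2+\sum_{s\le z}q_s(\bx),\qquad
M_z=\min_{\calX}F_z,\qquad
A_z=\eta I_d+\frac\beta L\sum_{s\le z}\bg(s)\bg(s)^\top .
\]
Differentiating \eqref{eq:q} and using $\|\bg(s)\|\le LG$, we see that for
$\bx\in\calX$,
\begin{equation}\label{eq:grad}
\nabla q_s(\bx)=c_s(\bx)\,\bg(s)\quad\text{for a scalar with}\quad
|c_s(\bx)|\le1+\beta GD\le\tfrac98 .
\end{equation}

Fix $z\in[Z]$, and let $\by=\hx(z)$ and $\bv=\sum_{s=z-2}^z\nabla q_s(\by)$. Since
$\by$ minimizes $F_{z-3}$ on $\calX$, every $\bx\in\calX$ satisfies
$\inner{\nabla F_{z-3}(\by),\bx-\by}\ge0$. Expanding the quadratic $F_z$ at $\by$
therefore gives
\[
F_z(\bx)\ge F_z(\by)+\inner{\bv,\bx-\by}+\tfrac12\|\bx-\by\|_{A_z}^2
\ge F_z(\by)-\tfrac12\|\bv\|_{A_z^{-1}}^2 .
\]
Minimize over $\bx$ and use $F_z(\by)=F_{z-1}(\by)+q_z(\by)\ge M_{z-1}+q_z(\by)$ to
obtain
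\begin{equation}\label{eq:step}
q_z(\hx(z))\le M_z-M_{z-1}+\tfrac12\|\bv\|_{A_z^{-1}}^2 .
\end{equation}
By \eqref{eq:grad}, Cauchy--Schwarz, and $3\cdot(\frac98)^2<4$,
\[
\tfrac12\|\bv\|_{A_z^{-1}}^2\le2\sum_{s=z-2}^z\|\bg(s)\|_{A_z^{-1}}^2
=\frac{2L}\beta\tr\bigl(I_d-A_z^{-1}A_{z-3}\bigr)
\le\frac{2L}\beta\log\frac{\det A_z}{\det A_{z-3}},
\]
where the last step applies $1-\mu\le-\log\mu$ to the eigenvalues $\mu>0$ of
$A_z^{-1}A_{z-3}$. Summing \eqref{eq:step} over $z$, with $M_0=0$ and $A_z=\eta I_d$
for $z\le0$, we get
\[
\sum_{z=1}^Zq_z(\hx(z))\le M_Z+\frac{2L}\beta\sum_{z=Z-2}^Z\log\det(A_z/\eta)
\le F_Z(\bu)+\frac{6L\Lambda}\beta .
\]
Here $\log\det(A_z/\eta)\le\Lambda$ by the AM--GM inequality, because
$\tr A_z\le\eta d+\beta G^2T$. Expanding $F_Z(\bu)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reduce} and~\ref{lem:delay} give
\[
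\Reg_{T,i}(\bu)\le\frac{\eta N}2\|\bu\|^2+\frac{6NL\Lambda}\beta+\frac94NGR .
\]
For $\by=\hx_j(z)$, first-order optimality against $\mathbf 0\in\calX$ and
\eqref{eq:grad} show that
$\eta\|\by\|^2\le-\sum_{s\le z-3}\inner{\nabla q_{s,j}(\by),\by}\le\frac98GT\|\by\|$.
Thus $\eta R\le\frac98GT$, and also $R\le D$. With $\kappa=\beta G^2T/\eta$, these
two bounds give
\[
\beta GR\Bigl(1+\frac1\kappa\Bigr)=\beta GR+\frac{\eta R}{GT}\le\frac18+\frac98,
\qquad\text{so}\qquad
\beta GR\le\frac54\cdot\frac{\kappa}{1+\kappa}\le\frac54\log(1+\kappa)\le\frac54\Lambda .
\]
Since \eqref{eq:param} forces $L\ge3$, we conclude that
$\frac94NGR\le3N\Lambda/\beta\le NL\Lambda/\beta$, which proves the theorem.
\end{proof}

\end{document}
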